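# RL for Separated Latent MDPs: Polynomial-Time Learning without Initialization and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational complexity of reinforcement learning in latent Markov decision processes (LMDPs), where one of $M$ MDPs on $S$ states is secretly selected for each episode of length $H$. When the MDPs are separated, polynomially many episodes are known to suffice at logarithmic horizon. The known efficient algorithms for short horizons, however, need a warm start or rank and reachability conditions. We give an algorithm that needs only separation, and only over windows of several steps. Above a polylogarithmic horizon, it learns a model that is $\epsilon$-accurate in total variation under every history-dependent policy, in time $\mathrm{poly}(M,S,A,H,1/\epsilon)\cdot S^{O(\log M/\log H)}$. One call to a planner then gives a near-optimal policy. The learning time is polynomial as soon as $H$ is an arbitrarily small fixed power of $M$ or of $S$. We also prove that the exponent is optimal, up to a constant, among statistical query algorithms, a class that contains ours.

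## 1 Introduction

In many sequential decision problems, the environment depends on a hidden attribute that stays fixed during an interaction, such as the type of a user or the condition of a patient. Latent MDPs model this situation. Each episode is played in one of $M$ MDPs, called contexts, and the agent is never told which.

Kwon, Efroni, Caramanis and Mannor [1] showed that general LMDPs require a number of episodes exponential in $M$. They proposed *separation* between the contexts as the way around this barrier, and concentrated on horizons polylogarithmic in the size of the problem. Their algorithm is efficient given a planner, but it must start close to the true model. To find such a starting point, they add three assumptions: a full-rank condition on short tests and histories, a known policy that reaches every state, and connectivity. They ask whether separation is enough by itself.

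Chen, Daskalakis, Golowich and Rakhlin [2] settled the statistical side of this question. Under $\delta$-separation, polynomially many episodes suffice once $H\gtrsim\delta^{-2}\log(MS/\epsilon\delta)$. Their learner optimizes over a likelihood-based confidence set of LMDPs, and no efficient implementation is known.

**Main Results.** This paper addresses the computational side:

> *When does separation alone allow an LMDP to be learned from scratch in polynomial time?*

The answer is governed by the ratio $\log M/\log H$.

- Every statistical query (SQ) algorithm needs cost $S^{\Omega(\log M/\log H)}$, up to polynomial factors, to find a good policy (Section 3.1). This holds with constant separation, reachability, connectivity and easy planning. At the horizons studied in [1], the rank condition therefore cannot simply be dropped by any SQ method.
- Our main result is an SQ algorithm of cost $\mathrm{poly}\cdot S^{O(\log M/\log H)}$ (Section 3.4). It needs no initialization, rank condition, reachability, connectivity, mixing, or lower bound on the mixing weights. Its guarantee covers whole trajectories under all policies at once.
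- Separation is needed only over windows of $W$ steps, so two contexts may agree at most states and actions. The cost contains no factor exponential in $W$.

The main new tool is a regression step that *halves* the error of any context decoder, however small that error already is (Section 3.3). It lets us identify very rare contexts at a horizon only polylogarithmic in their rarity, which is what exploration requires.

### 1.1 Related Work

**Learning LMDPs.** Early work clusters episodes that are long enough to visit all state-action pairs [3, 4]. For general LMDPs, [5] gives a sample bound that is exponential in $M$ and polynomial for fixed $M$. Separation over several steps appears in [1, Condition 3] and is analyzed statistically in [2]. The latter paper also shows that planning in a *known* separated LMDP takes super-polynomial time under the exponential time hypothesis. Like [1], we therefore treat the planner as an oracle. Our learning phase never calls it.

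**Mixture Models.** Kausik, Tan and Tewari [6] cluster passively observed trajectories of length about $M^{3/2}$ times a mixing time, given a gap at a frequently visited state-action pair. Lee et al. [7] obtain near-optimal clustering error for ergodic chains. Spherical Gaussian mixtures with separation $M^{\gamma}$ can be learned in polynomial time for fixed $\gamma$ [8, 9, 10]. We borrow from those papers the principle that moments of order $2k$ reduce a loss of $M$ to $M^{1/2k}$.

**Computational Lower Bounds.** Our hard instance is a planted constraint satisfaction problem in the style of [11]. Sharan et al. [12] use linear codes in a closely related way to show hardness of prediction in hidden Markov models. Here the hidden variable is static and every step is separated.

**Other Related Work.** Making residuals orthogonal to a class of tests is the idea behind multicalibration [13]. We compress predictions by correlated sampling [14, 15]. Our exploration routine builds policy covers by dynamic programming [16, 17], and handles unreachable states by truncation as in [18].

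## 2 Preliminaries

### 2.1 Problem Setup: Separated Latent MDPs

**Definition 1 (LMDP).** An LMDP has a set $\mathcal S$ of $S\ge2$ states, a set of $A$ actions, a horizon $H$, and contexts $m\in[M]$. Context $m$ has weight $w_m$, initial law $\nu_m$ and kernels $P_{m,t}(\cdot|s,a)$. An episode draws a hidden $m\sim w$ and produces a trajectory $\tau=(s_1,a_1,\dots,a_H,s_{H+1})$ in that context.

Rewards are binary and may depend on the context. We record the reward of step $t$ in $s_{t+1}$, which at most doubles $S$. The total reward $R(\tau)$ is then a known function of $\tau$. We write $V^\pi$ for its mean under $\pi$, and $V^*$ for the maximum over history-dependent policies.

**Assumption 1 ($(W,\delta)$-Separation).** Let $\delta\in(0,1]$. For every deterministic Markov policy, time $t\le H-W+1$, state $s$ and pair $m\ne m'$, the laws of $(s_{t+1},\dots,s_{t+W})$ started from $s_t=s$ in contexts $m$ and $m'$ are at $\ell_1$ distance at least $\delta$.

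The case $W=1$ is Assumption 1 of [1]. Larger $W$ covers the all-policy separation and multi-step decodability of [2]. The learner knows $M$, $W$ and $\delta$.

Under a policy $\pi$, a trajectory has probability $\pi(\tau)P(\tau)$. Here $\pi(\tau)$ is the product of the action probabilities and
$$P(\tau)=\sum_m w_m\nu_m(s_1)\prod_{t=1}^H P_{m,t}(s_{t+1}|s_t,a_t).$$
For a function $F$ of trajectories, let $\|F\|_\pi=\sum_\tau\pi(\tau)|F(\tau)|$. Our algorithm outputs a *sub-stochastic LMDP*
$$F(\tau)=\sum_c\nu^c(s_1)\prod_{t=1}^HK^c_t(s_{t+1}|s_t,a_t),$$
in which all entries are nonnegative and each row of $K^c_t$ sums to at most one. Its *mass* is $\sum_{c,s}\nu^c(s)$.

### 2.2 Statistical Queries

Following [19], a *statistical query* consists of a policy $\pi$ and a function $\phi$ from trajectories to $[-1,1]$. The answer is any number within a tolerance $\eta$ of $\mathbb E^\pi\phi(\tau)$. The function may use private coins, which are averaged out.

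An SQ algorithm has *cost* at most $N$ if its running time, $1/\eta$, and the time to evaluate each query are all at most $N$. By Hoeffding's inequality, it can be run on real episodes in time $\mathrm{poly}(N)\log(1/\epsilon)$, with extra failure probability $\epsilon$. We count real arithmetic, $\exp$, $\log$ and uniform random draws at unit cost.

### 2.3 Notation

Logarithms are natural and $e_y$ is a standard basis vector. The unsubscripted norm is Euclidean or Frobenius. We fix a default action $a_0$ and take $\epsilon,\alpha\in(0,1/2)$. For nonnegative vectors $a,b$ with normalizations $\bar a,\bar b$, the triangle inequality gives
$$\|a\|_1\,\|\bar a-\bar b\|_1\le2\|a-b\|_1,\tag{1}$$
where the zero vector may be normalized to any distribution.

## 3 Main Results

We begin with the lower bound. We then develop the two parts of the algorithm, exploration and decoding, and combine them.

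### 3.1 Computational Limits of Learning Separated LMDPs

**Theorem 3.1 (Lower Bound).** *Let $M\ge4$, $H\ge1000\log(100M)$ and $S\ge H^4$. There is a family of time-homogeneous, $(1,\frac1{12})$-separated LMDPs with at most $M$ equally likely contexts, at most $S$ states and two actions, with the following property. Suppose an SQ algorithm makes $N$ queries of tolerance $\eta$ and, on each member, finds an $H/20$-optimal policy with probability at least $1/2$. Then*
$$N/\eta^2+3600\ \ge\ \tfrac12\,S^{\log(M/4)/(4\log H)}.$$

These instances satisfy the reachability and connectivity assumptions of [1] with parameters $\Omega(1/S)$. Given the model, an optimal policy can be executed in polynomial time.

For $M=S$ and polylogarithmic $H$, the bound is $S^{\Omega(\log S/\log\log S)}$, although polynomially many episodes suffice by [2]. In the construction, each step shows a noisy, masked symbol of a codeword that encodes the context, and small sets of steps look like pure noise. The proof is in Appendix A.

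### 3.2 The First Step: Exploration with Anonymous Tags

Without connectivity, one cannot in general match contexts across different states. We therefore work with a weaker signal than the true context in hindsight. In this subsection the LMDP is arbitrary and has $X$ states, denoted $x_t$.

**Definition 2 (Tag Oracle).** Fix an unknown injective function of context-state pairs. The *tag* $z$ of an episode is its value at $(m,x_{H+1})$. Given a deterministic Markov policy and times $t<h$, a $\zeta$-accurate tag oracle lists a nonnegative vector within $\ell_1$ distance $\zeta$ of the law of $(x_t,x_{t+1},x_h,z)$.

Algorithm 1 builds a list $\Psi_h$ of roll-in policies for each time $h$. During stage $h$, the *experiment* $(t,a,\pi)$ proceeds as follows: follow a uniformly chosen member of $\Psi_t$ before step $t$, play $a$ at step $t$, follow $\pi$ on steps $t+1,\dots,h-1$, and play $a_0$ afterwards. Its law is estimated by averaging oracle answers over $\Psi_t$.

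> **Algorithm 1: Exploration with Tags**
>
> Let $\Psi_1$ contain only the empty policy. For $h=2,\dots,H+1$:
>
> 1. For a pair $c=(x_c,z_c)$, let $E_c=\{x_h=x_c,\ z=z_c\}$. Put $c$ in $\mathcal C_h$ if, for some $a$, the estimated probability of $E_c$ in experiment $(h-1,a,\emptyset)$ exceeds $\zeta$.
> 2. For each $c\in\mathcal C_h$, and for $t=h-1,\dots,1$:
>    - For each $a$, let $\hat J_t(x,a,x')$ be the estimated probability of $\{x_t=x,\,x_{t+1}=x'\}\cap E_c$ in experiment $(t,a,\pi^c)$.
>    - Let $N_t(x)=\max_a\sum_{x'}\hat J_t(x,a,x')$, and let $\pi^c_t(x)$ be a maximizing action.
> 3. Let $\Psi_h=(\pi^c)_{c\in\mathcal C_h}$.
>
> For each $c\in\mathcal C_{H+1}$, output the component with $\nu^c=N_1$ and $K^c_t(x'|x,a)=\hat J_t(x,a,x')/N_t(x)$, where $0/0=0$.

Let $P_{m,x}$ be the term of $P$ belonging to context $m$, multiplied by $1\{x_{H+1}=x\}$. Thus $P=\sum_{m,x}P_{m,x}$.

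**Theorem 3.2.** *Let $\beta=\epsilon/(16H^2M^3X^4)$ and $\zeta=\beta^2/(2H)$. With a $\zeta$-accurate tag oracle, Algorithm 1 makes $\mathrm{poly}(M,X,A,H)$ calls. Its output has mass at most $X+1$, and its components $F_{m,x}$ correspond to distinct pairs $(m,x)$. Setting $F_{m,x}=0$ for absent pairs, every policy $\pi$ satisfies*
$$\sum_{m,x}\|F_{m,x}-P_{m,x}\|_\pi\le\epsilon.$$

The proof is in Appendix B.

### 3.3 Decoding Contexts from Scratch

The oracle above must be accurate to a polynomially small error, while the horizon may be only polylogarithmic. We now build a decoder of this quality.

Fix a deterministic Markov policy, so that the states follow a mixture of Markov chains with kernels $p_{m,t}(\cdot|s)$. A *label* $\ell$ is a randomized function of the past with values in a finite set $\mathcal L$. Its *error* is
$$\mathrm{err}(\ell)=\min_{g:\mathcal L\to[M]}\mathbb P(g(\ell)\ne m).$$

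We split the start of the episode into blocks of $n$ steps, and use each block to improve the label. For a target error $\alpha$, set
$$j=\Big\lceil\frac4\delta\log\frac{4M}\alpha\Big\rceil,\qquad\lambda=\frac1{40j^2W^2},\qquad k=\Big\lceil\frac{20\log(MH)}{\log H}\Big\rceil,$$
$$N_b=\lceil\log_2(1/\alpha)\rceil,\qquad n=W\Big\lfloor\frac{H-W}{N_bW}\Big\rfloor,\qquad L=\log\frac{MSH}\alpha.$$

Consider one block. Number its states $s_1,\dots,s_{n+1}$, and let $\ell$ be the label available at its start. Let $Q_t=Q_t(\cdot|\ell,s_t)$ be an estimate of the law of $s_{t+1}$ given $(\ell,s_t)$. We correct this baseline with the prediction
$$q_t=\arg\max_{q}\ \langle\Theta_t\Phi_t,q\rangle-\psi_t(q),\qquad\psi_t(q)=\sum_yq(y)\log q(y)+\lambda\|q-Q_t\|_1.\tag{2}$$
The maximum is over distributions on $\mathcal S$, and $\Theta_t$ is a matrix to be fitted. The features $\Phi_t$ are polynomials in the earlier residuals:
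$$\xi_t=e_{s_{t+1}}-q_t,\qquad\Xi_t=\sum_{i\le t}e_{(i,s_i)}\otimes\xi_i\in\mathbb R^{nS^2},\qquad\Phi_t=e_{s_t}\otimes\big(e_\ell\oplus\Xi_{t-1}^{\otimes(2k-1)}\big).$$

> **Algorithm 2: Decoding by Error Contraction**
>
> Start with a constant label. For each of the $N_b$ blocks:
>
> 1. For $t=1,\dots,n$, estimate $Q_t$ (Lemma C.1). Then fit $\Theta_t$ by gradient descent (Lemma C.2) so that
> $$\|\mathbb E[\xi_t\Phi_t^\top]\|\le\kappa,\qquad\mathbb E\langle\Theta_t\Phi_t,\xi_t\rangle\ge-\kappa,\qquad\kappa=\frac{\lambda\alpha}{L|\mathcal L|(nS^2)^k}.\tag{3}$$
> 2. Draw two independent hash functions $\mathsf h_1,\mathsf h_2$ from Lemma C.4, and fix them.
> 3. Define the new label of an episode as follows. Draw $t$ uniformly from $\{1,W+1,\dots,n-W+1\}$. Let $\mathbf q_t$ be the law of the next $W$ states obtained by running the predictor forward from time $t$ on its own samples. The label is $(t,s_t,\mathsf h_1(\mathbf q_t),\mathsf h_2(\mathbf q_t))$.

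Condition (3) makes the residuals imitate a martingale up to degree $2k$, in all directions at once. This includes the directions of the unknown log-kernels. A badly predicted context drifts in its own direction at a linear rate, while a martingale moves by about $\sqrt n$. Degree $2k$ detects the difference once $n^k$ is much larger than $M$.

This reasoning alone does not control rare mistakes. The regression could hide them by slightly perturbing its predictions on the majority of episodes. The $\ell_1$ penalty in (2) charges for such perturbations at first order. As a result, the prediction error is proportional to the error of the old label.

**Lemma 3.3 (Contraction).** *There is an absolute constant $C_0$ such that the following holds when $H\ge C_0(W/\delta)^5L^{10}$. If $\mathrm{err}(\ell)=u$, then*
$$\frac1n\sum_{t=1}^n\mathbb E\,\|q_t-p_{m,t}(\cdot|s_t)\|_1^2\le20\lambda(u+\alpha).$$

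Separation turns this bound into a label with about half the error. Iterating gives the decoder.

**Theorem 3.4.** *Suppose Assumption 1 holds and $H\ge C_0(W/\delta)^5L^{10}$. Algorithm 2 is an SQ algorithm of cost $(MSH/\alpha)^{O(1)}S^{O(\log M/\log H)}$. Its final label uses only the first $H-W$ transitions, takes $\mathrm{poly}(M,S,H,1/\alpha)$ values, and has expected error at most $4\alpha$.*

Both results are proved in Appendix C.

### 3.4 Learning LMDPs under Separation Alone

Labels learned under different policies have unrelated names. We rename each label by the statistics it predicts for the last $W$ steps. This implements a tag oracle and gives our main theorem.

**Theorem 3.5 (Main Theorem).** *There is an absolute constant $C$ such that the following holds. Suppose Assumption 1 holds and*
$$H\ge C\,(W/\delta)^5\log^{10}(MSAH/\epsilon).$$
*Then an SQ algorithm of cost*
$$(MSAH/\epsilon)^{O(1)}\cdot S^{O(\log M/\log H)}$$
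*outputs, with probability at least $1-\epsilon$, a sub-stochastic LMDP $F$ with at most $MS^2$ components and mass at most $S^2+1$ such that*
$$\sup_\pi\|F-P\|_\pi\le\epsilon.$$

As in [1], a $(\rho_1,\rho_2)$-planner takes a known LMDP and returns a policy whose value is at least $\rho_1$ times the optimum minus $\rho_2$, where $\rho_1\le1$.

**Corollary 3.6.** *On the same event, one call to a $(\rho_1,\rho_2)$-planner on an LMDP of polynomial size yields a policy with $V^\pi\ge\rho_1V^*-(S^2+1)\rho_2-2H\epsilon$.*

The proofs are in Appendix D.

Since $S^{\log M/\log H}=M^{\log S/\log H}$, the cost is polynomial whenever $H\ge\min(M,S)^\gamma$ for a fixed $\gamma>0$. In particular, it is polynomial in the case $S<H^4$ that Theorem 3.1 leaves out. Hence, for $\delta\le1/12$, $\epsilon\le1/40$ and the horizons of Theorem 3.5, the SQ complexity of learning separated LMDPs is $S^{\Theta(\log M/\log H)}$ up to polynomial factors.

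## 4 Conclusion and Future Work

Separated LMDPs have two horizon thresholds. A logarithmic horizon makes them learnable from polynomially many episodes. Polynomial-time SQ learning requires a horizon that is a power of $\min(M,S)$, and any fixed power suffices above our polylogarithmic floor.

Three limitations remain. The lower bound applies only to SQ algorithms. We give a PAC guarantee, without a square-root regret bound. Finally, our polynomial factors are large, and the horizon condition exceeds the statistical threshold of [2].

**Open Question 1.** Does Theorem 3.5 hold for $H\gtrsim W\delta^{-2}\,\mathrm{polylog}(MSA/\epsilon)$, with $\log(H\delta^2/W)$ in place of $\log H$?

## Appendix A: Lower Bound (Theorem 3.1)

The notation of this appendix is local to it.

### A.1 Construction

Choose $M'=2^d\in(M/2,M]$ and identify the contexts with $\mathbb F_2^d$. Let $N_0=\lceil8\log(4HM')\rceil$, so that $N_0+1\le H/2$. Let $k\ge0$ be the largest integer with $H^{2k}\le M'/2$.

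There are vectors $g_{u,j}\in\mathbb F_2^d$, indexed by $u\in\mathbb Z_H$ and $0\le j\le N_0$, such that:

- (a) no nonempty collection of at most $k$ of them sums to zero;
- (b) for every $u$ and $m\ne0$, at least a quarter of the indices $j\in[N_0]$ have $\langle g_{u,j},m\rangle=1$.

Indeed, independent uniform vectors violate (a) with probability at most $H^{2k}/M'\le1/2$. By Hoeffding's inequality, they violate (b) with probability at most $HM'e^{-N_0/8}\le1/4$. Write $\chi_{u,j}(m)=(-1)^{\langle g_{u,j},m\rangle}$.

Let $n=\lfloor S/H^2\rfloor$. The states are
$$(u,i,j,c)\in\mathbb Z_H\times[n]\times\{0,\dots,N_0\}\times\{\pm1\},$$
of which there are at most $S$. The initial state is uniform. Instances are indexed by masks $\sigma:\mathbb Z_H\times[n]\to\{\pm1\}$. From a state $(u,i,\cdot,\cdot)$, an action $a\in\{\pm1\}$ has the following effect.

1. An index $j$ is drawn. It is $0$ with probability $2/3$, and is otherwise uniform in $[N_0]$.
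2. A sign $b$ is drawn with mean $\sigma(u,i)\chi_{u,j}(m)/2$.
3. The next state is $(u+1,i',j,ab)$ with $i'$ uniform. The reward is $1\{ab=1\}$.

By (b), two contexts give $b$ opposite means with probability at least $1/12$. The LMDP is therefore $(1,\frac1{12})$-separated.

Under uniform actions, every state has probability at least $1/(3S)$ at every time and in every context. Every transition from phase $u$ to phase $u+1$ has probability at least $1/S$. These facts give reachability and connectivity. Actions do not affect the law of the variables $(i,j,b)$, so acting greedily on the posterior over $m$ is optimal.

### A.2 Proof of Theorem 3.1

**The optimal value.** The mean reward is $\frac12+\frac14a\sigma(u,i)\mathbb E_j\chi_{u,j}(m)$, and $|\mathbb E_j\chi_{u,j}(m)|\ge1/3$. Consider the policy that plays randomly for $\lceil H/10\rceil$ steps and then plays greedily for the most likely context.

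For any two contexts, the Bhattacharyya coefficient of one step is at most $1-(1-\sqrt3/2)/12\le e^{-1/100}$. The chosen context is thus wrong with probability at most $Me^{-H/1000}\le0.01$. Each later step earns at least $\frac12+\frac{0.99}{12}-\frac{0.01}4=0.58$ in expectation. Hence $V^*\ge H/2+H/15$, and any $H/20$-optimal policy has value at least $H/2+H/60$.

**One query.** In the *null model*, $b$ is uniform and every policy has value $H/2$. Each phase occurs at exactly one step of an episode. Let $(i_u,j_u,b_u)$ be the variables used at the step with phase $u$. Under the null model and any policy, all these variables are independent.

For every policy, the likelihood ratio of instance $\sigma$ to the null model is
$$\mathbb E_m\prod_u\Big(1+\tfrac12b_u\sigma(u,i_u)\chi_{u,j_u}(m)\Big)=\sum_{U\subseteq\mathbb Z_H}\ \sum_{\iota\in[n]^U}2^{-|U|}f_{U,\iota}\prod_{u\in U}\sigma(u,\iota_u),$$
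where
$$f_{U,\iota}=1\Big\{\sum_{u\in U}g_{u,j_u}=0\Big\}\prod_{u\in U}b_u1\{i_u=\iota_u\}.$$
By (a), the terms with $1\le|U|\le k$ vanish. Under the null model, the functions $f_{U,\iota}$ are orthogonal and have squared norms at most $n^{-|U|}$.

Fix a query $(\pi,\phi)$ and draw $\sigma$ uniformly. Parseval's identity in $\sigma$, followed by Bessel's inequality, gives
$$\mathop{\mathbb E}_\sigma\big(\mathbb E^\pi_\sigma\phi-\mathbb E^\pi_{\rm null}\phi\big)^2=\sum_{|U|>k}\sum_\iota4^{-|U|}\big(\mathbb E^\pi_{\rm null}[\phi f_{U,\iota}]\big)^2\le(4n)^{-(k+1)}.\tag{4}$$

**All queries.** Let the oracle return the null expectation whenever this is a valid answer. Fix the algorithm's coins and consider its run on null answers. By (4) and Markov's inequality, some answer is invalid for $\sigma$ with probability at most $N\eta^{-2}(4n)^{-(k+1)}$.

Now apply (4) to the output policy of this run, with $\phi=R/H$. The policy has value at least $H/2+H/60$ with probability at most $3600(4n)^{-(k+1)}$. Success with probability $1/2$ therefore requires $N/\eta^2+3600\ge\frac12(4n)^{k+1}$. Finally, $4n\ge\sqrt S$ and $k+1\ge\log(M/4)/(2\log H)$. $\square$

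## Appendix B: Analysis of Exploration with Tags

Every $c\in\mathcal C_h$ has positive true probability in some experiment. Its tag is therefore genuine, and $E_c$ occurs in exactly one context. It follows that $|\mathcal C_h|\le MX^2$, and that the members of $\mathcal C_{H+1}$ correspond to distinct pairs $(m,x)$. This bounds the number of oracle calls. Each $\mathcal C_h$ is nonempty, since some pair has probability at least $1/(MX^2)>2\zeta$.

Let $\mu_t(m,x)$ be the probability that the context is $m$ and $x_t=x$, under a uniform member of $\Psi_t$. Call $(m,x)$ *covered at time $t$* if $\mu_t(m,x)\ge\beta$.

Fix $c$ with context $m$. Let $V_t(x)$ be the probability of $E_c$ in context $m$, starting from $x_t=x$ and following $\pi^c$ and then $a_0$. For each $a$, the table $\hat J_t(\cdot,a,\cdot)$ is within $\ell_1$ distance $\zeta$ of
$$J_t(x,a,x')=\mu_t(m,x)P_{m,t}(x'|x,a)V_{t+1}(x').$$
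This has two consequences:
$$|N_t(x)-\mu_t(m,x)V_t(x)|\le\zeta\quad\text{for all }x,\tag{5}$$
$$\max_a\sum_{x'}P_{m,t}(x'|x,a)V_{t+1}(x')\le V_t(x)+2\zeta/\beta\quad\text{if $(m,x)$ is covered at time $t$}.\tag{6}$$

### B.1 Coverage

Let $\mathrm{Reach}_h(m,x)$ be the largest probability, over all policies, that the context is $m$, that $x_h=x$, and that $(m,x_t)$ is covered at every time $t<h$. Put $\epsilon_1=2MX^2\beta$.

**Lemma B.1.** *If $h\ge2$ and $\mathrm{Reach}_h(m,x)>\epsilon_1$, then some $c\in\mathcal C_h$ has context $m$ and $x_c=x$. Moreover, $(m,x)$ is covered at time $h$.*

*Proof.* There must be a pair $(m,\tilde x)$ covered at time $h-1$ and an action $a$ with $P_{m,h-1}(x|\tilde x,a)>\epsilon_1$. Starting from $x_h=x$ in context $m$ and playing $a_0$, some tag $z$ has probability $\gamma\ge1/X$. Thus $c=(x,z)$ has probability at least $\beta\epsilon_1/X>2\zeta$ in experiment $(h-1,a,\emptyset)$. Hence $c\in\mathcal C_h$.

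Let $\mathcal A_t$ be the event that the context is $m$ and all pairs before time $t$ are covered. By (6), every policy satisfies
$$\mathbb E[1_{\mathcal A_{t+1}}V_{t+1}(x_{t+1})]\le\mathbb E[1_{\mathcal A_t}V_t(x_t)]+2\zeta/\beta.$$
Sum over $t<h$ and use $V_h=\gamma1\{\cdot=x\}$. This gives
$$\gamma\,\mathrm{Reach}_h(m,x)\le\gamma\,\mathbb P^{\pi^c}(m,\,x_h=x)+\beta.$$
So $\pi^c$ reaches $(m,x)$ with probability at least $\epsilon_1-X\beta\ge MX^2\beta$. Since $|\Psi_h|\le MX^2$, the pair is covered. $\square$

At time $1$, an uncovered pair has probability less than $\beta$. Splitting according to the first uncovered pair, every policy therefore meets an uncovered pair with probability at most
$$(H+1)MX\epsilon_1\le4HM^2X^3\beta=:\epsilon_2.$$

### B.2 Proof of Theorem 3.2

Fix $c\in\mathcal C_{H+1}$ with context $m$. Define the hybrids
$$G_t(\tau)=w_m\nu_m(x_1)\prod_{i<t}P_{m,i}(x_{i+1}|x_i,a_i)\cdot V_t(x_t)\cdot\prod_{i\ge t}K^c_i(x_{i+1}|x_i,a_i).$$
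Then $G_{H+1}=P_{m,x_c}$. The kernels $K^c$ are sub-stochastic, so summing over the later steps contributes a factor of at most one. By (5), $\|F_{m,x_c}-G_1\|_\pi\le X\zeta$. In the same way,
$$\|G_{t+1}-G_t\|_\pi\le\mathbb E^\pi\big[1\{\text{context }m\}\,b_t(x_t,a_t)\big],$$
where
$$b_t(x,a)=\sum_{x'}\big|P_{m,t}(x'|x,a)V_{t+1}(x')-V_t(x)K^c_t(x'|x,a)\big|\le2.$$
Since $\hat J_t=N_tK^c_t$, inequality (5) gives
$$\mu_t(m,x)b_t(x,a)\le\sum_{x'}|J_t-\hat J_t|(x,a,x')+|N_t(x)-\mu_t(m,x)V_t(x)|\le2\zeta.$$
Thus $b_t\le2\zeta/\beta$ at covered pairs, and
$$\|F_{m,x_c}-P_{m,x_c}\|_\pi\le X\zeta+H(2\zeta/\beta+2\epsilon_2).$$

There are at most $MX$ components, so they contribute at most $10H^2M^3X^4\beta$ in total. By Lemma B.1, the absent pairs contribute at most $\epsilon_2+MX\epsilon_1\le6HM^2X^3\beta$. The sum is at most $\epsilon$.

By (5), a component with context $m$ has mass at most $w_m+X\zeta$. The total mass is therefore at most $X+1$. $\square$

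## Appendix C: Analysis of the Decoder

Fix a block, with initial label $\ell$ of error $u$. Let $\mathcal F_t$ be generated by $m$, $\ell$ and the trajectory up to $s_t$. Write
$$p_t=p_{m,t}(\cdot|s_t),\qquad d_t=\|p_t-q_t\|_1,\qquad D=\sum_{t=1}^n\mathbb E\,d_t.$$
Note that $\mathbb E[\xi_t|\mathcal F_t]=p_t-q_t$.

Set $\Lambda=42L\sqrt n$ and $\Gamma=\lambda n/L$. We have $20\le k\le21L$ and $1/\lambda=O(L^2W^2/\delta^2)$. For large $C_0$, the horizon condition gives $n=\Omega(H/L)$, $48kL/\lambda\le H$, and
$$\frac\Gamma{3\Lambda}=\frac{\lambda\sqrt n}{126L^2}=\Omega\Big(\frac{\delta^2H^{1/2}}{W^2L^{9/2}}\Big),\qquad\text{hence}\qquad\frac\Gamma{3\Lambda}\ge H^{1/20}.$$
Since $H^{k/20}\ge MH$, it follows that
$$24kLM\,(3\Lambda/\Gamma)^{2k-1}\le\lambda/2.\tag{7}$$

### C.1 Fitting the Predictor

**Lemma C.1.** *Let $\ell$ have error $u$. Let $s,y$ be observed finite-valued variables such that the law of $y$ given $(m,\ell,s)$ is $p_m(\cdot|s)$. Estimate the law of $(\ell,s,y)$ by a nonnegative table with $\ell_1$ error at most $\alpha/2$, and normalize its rows to obtain $Q$. Then*
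$$\mathbb E\|Q(\cdot|\ell,s)-p_m(\cdot|s)\|_1\le4u+\alpha.$$

*Proof.* Let $g$ attain $\mathrm{err}(\ell)$, and let $\bar p$ be the law of $y$ given $(\ell,s)$. We have $\mathbb E\|p_m-p_{g(\ell)}\|_1\le2u$. By Jensen's inequality, $\mathbb E\|\bar p-p_{g(\ell)}\|_1\le2u$. By (1), $\mathbb E\|Q-\bar p\|_1\le\alpha$. $\square$

**Lemma C.2.** *An SQ algorithm of cost $(nS)^{O(k)}\mathrm{poly}(|\mathcal L|,1/\kappa)$ finds $\Theta_t$ satisfying (3), apart from the time to evaluate $\ell$.*

*Proof.* We drop the index $t$. With $\theta=\Theta\Phi$, the optimality conditions for (2) give
$$q(y)=\mathrm{median}\{ce^{\theta_y-\lambda},\,Q(y),\,ce^{\theta_y+\lambda}\}.$$
The normalizer $c$ solves a monotone piecewise linear equation, so $q$ is efficiently computable.

By Pinsker's inequality, $\psi$ is $1$-strongly convex in $\ell_1$ on the simplex. Its conjugate $\psi^*$ is therefore $1$-smooth, with $\nabla\psi^*(\theta)=q$. Put $b=2+\log S$ and $\kappa_0=\kappa^2/(8b)$, and consider
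$$\mathcal E(\Theta)=\mathbb E\big[\psi^*(\Theta\Phi)-\langle\Theta\Phi,e_{s_{t+1}}\rangle\big]+\tfrac{\kappa_0}2\|\Theta\|^2.$$
Its gradient is $\kappa_0\Theta-\mathbb E[\xi\Phi^\top]$. Since $\|\Xi_{t-1}\|^2\le2n$, it is $G$-smooth with $G=2+(2n)^{2k-1}$. Also, $\mathcal E(0)\le\log S$ and $\mathcal E(\Theta)\ge-2+\frac{\kappa_0}2\|\Theta\|^2$.

Run gradient descent from zero with step $1/G$, estimating each gradient to within $\kappa_0/4$ by entrywise queries. Stop when the estimate has norm at most $3\kappa_0/4$. Each step decreases $\mathcal E$ by at least $\kappa_0^2/(11G)$, so there are at most $11Gb/\kappa_0^2$ steps.

At termination, $\|\nabla\mathcal E\|\le\kappa_0$ and $\kappa_0\|\Theta\|^2\le2b$. Hence
$$\|\mathbb E[\xi\Phi^\top]\|\le\sqrt{2b\kappa_0}+\kappa_0\le\kappa,$$
$$\mathbb E\langle\Theta\Phi,\xi\rangle=\kappa_0\|\Theta\|^2-\langle\Theta,\nabla\mathcal E\rangle\ge-\kappa_0/4.\qquad\square$$

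### C.2 A Tail Bound Proportional to the Prediction Error

A plain moment bound would not vanish as the predictor becomes exact. The following bound does, up to the term $\alpha n$.

**Lemma C.3.** *For every fixed $v\in[-1,0]^{nS^2}$, the process $Y_t=\langle v,\Xi_t\rangle$ satisfies*
$$\mathbb E\big[|Y_n|1\{|Y_n|>\Gamma\}\big]\le12k\,(3\Lambda/\Gamma)^{2k-1}(D+\alpha n).$$

*Proof.* The increment $I_t=Y_t-Y_{t-1}$ satisfies $|I_t|\le1$ and $|\mathbb E[I_t|\mathcal F_t]|\le d_t$. Given $\mathcal F_t$, it lies in an interval of length one. Apply the Azuma–Hoeffding inequality to the martingale part of $Y$ and Markov's inequality to its drift, each at level $\Lambda/4$. For every $t$,
$$\mathbb P(|Y_t|>\Lambda-1)\le2e^{-\Lambda^2/(8n)}+4D/\Lambda\le\alpha+4D/\Lambda.\tag{8}$$

The product $Y_{t-1}^{2k-1}I_t$ is a linear function of $\xi_t\Phi_t^\top$ whose coefficients have norm at most $\|v\|^{2k}\le(nS^2)^k$. By (3),
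$$\big|\mathbb E[Y_{t-1}^{2k-1}I_t]\big|\le\alpha.\tag{9}$$

Define the potential
$$\varphi(y)=\int_0^{|y|}(x^{2k-1}-\Lambda^{2k-1})_+\,dx.$$
Its derivative is $y^{2k-1}-[y]^{2k-1}$, where $[y]$ is $y$ clipped to $[-\Lambda,\Lambda]$. By (9) and the bound on the drift,
$$\mathbb E[\varphi'(Y_{t-1})I_t]\le\alpha+\Lambda^{2k-1}\mathbb E\,d_t.\tag{10}$$
For $|y|\ge2\Lambda$, we have
$$\varphi(y)\ge\frac{y^{2k}}{2k}-\Lambda^{2k-1}|y|\ge\frac{y^{2k}}{4k}.\tag{11}$$

For $|I|\le1$, Taylor's theorem gives
$$\varphi(y+I)-\varphi(y)-\varphi'(y)I\le k(|y|+1)^{2k-2}1\{|y|>\Lambda-1\}.$$
Recall that $\Lambda\ge2k\sqrt n$. If $|y|\ge2\Lambda$, then by (11) the right side is at most
$$2ky^{2k-2}\le2k^2\varphi(y)/\Lambda^2\le\varphi(y)/n.$$
Otherwise it is at most $k(3\Lambda)^{2k-2}1\{|y|>\Lambda-1\}$. Combining these bounds with (8) and (10),
$$\mathbb E\varphi(Y_t)\le\Big(1+\frac1n\Big)\mathbb E\varphi(Y_{t-1})+\alpha+\Lambda^{2k-1}\mathbb E\,d_t+k(3\Lambda)^{2k-2}\Big(\alpha+\frac{4D}\Lambda\Big).$$

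Unroll this recursion, using $k\le\Lambda$ and $4kn\le\Lambda^2$:
$$\mathbb E\varphi(Y_n)\le e(1+3^{2k-2})\Lambda^{2k-1}(D+\alpha n)\le3^{2k}\Lambda^{2k-1}(D+\alpha n).$$
Since $\Gamma\ge2\Lambda$, inequality (11) gives $|y|1\{|y|>\Gamma\}\le4k\Gamma^{1-2k}\varphi(y)$. The lemma follows. $\square$

### C.3 Proof of Lemma 3.3

For each context $i$, define
$$v_i(t,s,y)=\frac1L\log\Big((1-\lambda\alpha)p_{i,t}(y|s)+\frac{\lambda\alpha}S\Big),\qquad Y^i=\langle v_i,\Xi_n\rangle.$$
Since $1/\lambda\le H$, the entries of $v_i$ lie in $[-1,0]$. Let $\theta^*_t=Lv_m(t,s_t,\cdot)$ and $\theta_t=\Theta_t\Phi_t$.

**A pointwise inequality.** The vector $\exp(\theta^*_t)$ is a distribution that dominates $(1-\lambda\alpha)p_t$. Hence
$$\sum_yp_t(y)\log p_t(y)\le\langle\theta^*_t,p_t\rangle+2\lambda\alpha,\qquad\sum_yq_t(y)\log q_t(y)\ge\langle\theta_t^*,q_t\rangle.$$
By strong convexity and the optimality of $q_t$,
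$$\tfrac12d_t^2\le\psi_t(p_t)-\psi_t(q_t)-\langle\theta_t,p_t-q_t\rangle.$$
Combine these inequalities with $\|q_t-Q_t\|_1\ge d_t-\|p_t-Q_t\|_1$. We obtain
$$\tfrac12d_t^2+\lambda d_t\le2\lambda\|p_t-Q_t\|_1+\langle\theta_t^*-\theta_t,p_t-q_t\rangle+2\lambda\alpha.$$

Both $\theta_t^*$ and $\theta_t$ are $\mathcal F_t$-measurable, so in expectation we may replace $p_t-q_t$ by $\xi_t$. Sum over $t$, and use Lemma C.1, condition (3) and $\kappa\le\lambda\alpha$:
$$\tfrac12\sum_t\mathbb E\,d_t^2+\lambda D\le8\lambda un+5\lambda\alpha n+L\,\mathbb E\,Y^m.\tag{12}$$

**Only mislabeled episodes contribute.** Let $g$ attain $\mathrm{err}(\ell)$. The features contain $e_{s_t}\otimes e_\ell$, so (3) gives
$$L\,|\mathbb E\,Y^{g(\ell)}|\le LnS\sqrt{|\mathcal L|}\,\kappa\le\lambda\alpha n.$$
The variables $Y^m$ and $Y^{g(\ell)}$ agree outside an event of probability $u$. Therefore
$$\begin{aligned}L\,\mathbb E\,Y^m&\le\lambda\alpha n+2L\,\mathbb E\big[1\{m\ne g(\ell)\}\max_i|Y^i|\big]\\&\le\lambda\alpha n+2L\Gamma u+2L\sum_{i=1}^M\mathbb E\big[|Y^i|1\{|Y^i|>\Gamma\}\big]\\&\le\lambda\alpha n+2\lambda un+\tfrac\lambda2(D+\alpha n).\end{aligned}$$
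The last step uses Lemma C.3 and (7).

Substitute this into (12). The term $\lambda D$ on the left absorbs $\lambda D/2$, leaving $\frac12\sum_t\mathbb E\,d_t^2\le10\lambda(u+\alpha)n$. $\square$

### C.4 Hashing Predictions

For laws $\mathbf p,\mathbf q$ on $\mathcal S^W$, given by their one-step conditionals, put
$$\Delta(\mathbf p,\mathbf q)=\sum_{i=1}^W\mathbb E_{y\sim\mathbf p}\|\mathbf p(\cdot|y_{<i})-\mathbf q(\cdot|y_{<i})\|_1.$$

**Lemma C.4.** *There is a random function $\mathsf h$ with $\lceil4M/\alpha\rceil$ values, efficiently computable from $jW$ one-step conditionals, such that*
$$\mathbb P(\mathsf h(\mathbf p)\ne\mathsf h(\mathbf q))\le j\Delta(\mathbf p,\mathbf q),\qquad\mathbb P(\mathsf h(\mathbf p)=\mathsf h(\mathbf q))\le e^{-j\|\mathbf p-\mathbf q\|_1/2}+\frac\alpha{4M}.$$
*Moreover, $\|\mathbf p-\mathbf q\|_1\le2\Delta(\mathbf p,\mathbf q)$.*

*Proof.* Let $(E_y)_{y\in\mathcal S}$ be independent standard exponential variables. Then $\arg\min_yE_y/p(y)$ has law $p$. If $p(y),q(y)>0$, the samples from $p$ and $q$ both equal $y$ with probability
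$$\Big(\sum_{y'}\max\Big\{\frac{p(y')}{p(y)},\frac{q(y')}{q(y)}\Big\}\Big)^{-1}\ge\frac{\min\{p(y),q(y)\}}{\sum_{y'}\max\{p(y'),q(y')\}}.$$
Summing over $y$ shows that they differ with probability at most $\|p-q\|_1$.

Sample a path of length $W$ in this way, with fresh shared exponentials at each step. By considering the first disagreement, the paths for $\mathbf p$ and $\mathbf q$ differ with probability at most $\Delta(\mathbf p,\mathbf q)$. As in any coupling, they differ with probability at least $\|\mathbf p-\mathbf q\|_1/2$. This proves the last claim.

To define $\mathsf h$, take $j$ independent paths and apply a universal hash with $\lceil4M/\alpha\rceil$ values. The two probability bounds follow. $\square$

### C.5 Proof of Theorem 3.4

Let $\mathbf p_{i,t,s}$ be the true law of the next $W$ states from $s_t=s$ in context $i$. Decode a new label $(t,s,b_1,b_2)$ as the first context $i$ with
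$$\mathsf h_1(\mathbf p_{i,t,s})=b_1\quad\text{or}\quad\mathsf h_2(\mathbf p_{i,t,s})=b_2,$$
and arbitrarily if there is none. This rule is used only in the analysis.

Fix $t$ and condition on $\mathcal F_t$. Put
$$\Delta_t=\Delta(\mathbf p_{m,t,s_t},\mathbf q_t)=\sum_{i=t}^{t+W-1}\mathbb E[d_i|\mathcal F_t].$$
We claim that, over the choice of hashes, the rule errs with probability at most $j^2\Delta_t^2+\alpha$. This is trivial if $j\Delta_t>1$.

Otherwise $\Delta_t\le\delta/4$, so $\mathbf q_t$ is within $\delta/2$ of the true law. By Assumption 1, it is at least $\delta/2$ from the law of every other context. Some wrong context then matches with probability at most
$$2M\Big(e^{-j\delta/4}+\frac\alpha{4M}\Big)\le\alpha.$$
The true context fails to match under both hashes with probability at most $(j\Delta_t)^2$. This proves the claim.

By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\Delta_t^2\le W\sum_{i=t}^{t+W-1}\mathbb E\,d_i^2$. Average over the $n/W$ windows and apply Lemma 3.3. The new label has expected error at most
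$$20j^2W^2\lambda(u+\alpha)+\alpha=\frac u2+\frac{3\alpha}2.$$
After $N_b$ blocks, the expected error is at most $2^{-N_b}+3\alpha\le4\alpha$.

Every label takes at most $nS\lceil4M/\alpha\rceil^2$ values, and is evaluated in one forward pass through the blocks. By Lemma C.2, the total cost is $(HS)^{O(k)}\mathrm{poly}(M,1/\alpha)$. Since $H^k\le(MH)^{21}$, this is the stated bound. $\square$

## Appendix D: The End-to-End Guarantee

### D.1 Proof of Theorem 3.5

Let $T=H-W+1$ and define the augmented state $x_t=(s_t,s_{\min(t,T)})$. This gives an LMDP on $X=S^2$ states. We implement a tag oracle for it, with the accuracy $\zeta$ of Theorem 3.2. Let $N$ bound the number of calls in that theorem. We abort if the bounds on the number of calls or list sizes are exceeded.

**The tags.** Start from $s_T=s$ in context $m$ and play $a_0$. Let $f(m,s)\in\mathbb R^{WS^2}$ list the laws of $(s_t,s_{t+1})$ for $t=T,\dots,H$.

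Changing one kernel at a time and applying (1) shows that the $W$-step laws of contexts $m$ and $m'$ are within $2\|f(m,s)-f(m',s)\|_1$. So for $m\ne m'$, some coordinate of these vectors differs by at least $\delta/(2WS^2)$.

Draw once a uniformly shifted grid of mesh $\omega=\delta/(4WS^2)$ on the real line. Let $\lfloor\cdot\rfloor$ round each coordinate down to this grid. For a final state $x=(s',s)$, define the tag of $(m,x)$ as
$$\big(x,\lfloor f(m,s)\rfloor\big).$$
This map is injective.

Put $\omega_0=\epsilon\omega/(4MWS^3)$. By a union bound, with probability at least $1-\epsilon/2$, every coordinate of every $f(m,s)$ is farther than $\omega_0$ from the grid. Condition on this event.

**Answering a call.** Before time $T$, the requested policy is a deterministic Markov policy on $\mathcal S$. Run Algorithm 2 for it with fresh randomness. By Markov's inequality, the resulting label has error $u\le8\alpha N/\epsilon$, except with probability $\epsilon/(2N)$.

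Continue this policy with $a_0$, and apply Lemma C.1 with $s=s_T$ to each of the $W$ pairs $(s_t,s_{t+1})$. This gives a table $\hat f(\ell,s)$ with
$$\mathbb E\|\hat f(\ell,s_T)-f(m,s_T)\|_1\le W(4u+\alpha).$$
The law of $(m,\ell,s_T)$ does not depend on the actions from time $T$ on. Under the requested policy, the observable variable $(x_{H+1},\lfloor\hat f(\ell,s_T)\rfloor)$ therefore equals the tag, except with probability at most $W(4u+\alpha)/\omega_0$.

Choose $\alpha=\epsilon\zeta\omega_0/(132NW)$, which makes this probability at most $\zeta/4$. The observable variable ranges over a known set of polynomial size. Estimate its joint law with $(x_t,x_{t+1},x_h)$ to $\ell_1$ error $\zeta/2$. The result is a $\zeta$-accurate answer.

**Conclusion.** With probability at least $1-\epsilon$, all calls are answered accurately, and Theorem 3.2 applies. Since $W,1/\delta\le H$, we have $1/\alpha=(MSAH/\epsilon)^{O(1)}$. For large $C$, the horizon condition of Theorem 3.4 holds and the total cost is as claimed.

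It remains to return to the original states. For the component with final state $x=(s',s)$, keep only the consistent augmented trajectories with $s_T=s$. What remains is a product of sub-stochastic kernels on $\mathcal S$. The function $P_{m,x}$ vanishes on the discarded trajectories, so the error does not increase. $\square$

### D.2 Proof of Corollary 3.6

Let $Z\le S^2+1$ be the mass of $F$. Build an LMDP with one context for each component, in which context $c$ and initial state $s$ have joint probability $\nu^c(s)/Z$. Its state also records the time and the accumulated reward.

For $H$ steps it follows $K^c$, pays nothing, and sends the missing probability to a sink that never pays. It then pays out the accumulated reward, one unit at a time, over $H$ further steps. The value of a policy in this LMDP is
$$\hat V^\pi=\frac1Z\sum_\tau\pi(\tau)F(\tau)R(\tau).$$
Thus $|Z\hat V^\pi-V^\pi|\le H\epsilon$ for every $\pi$. The planner's policy satisfies
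$$V^\pi\ge Z(\rho_1\hat V^*-\rho_2)-H\epsilon\ge\rho_1V^*-Z\rho_2-2H\epsilon.\qquad\square$$
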